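\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inv}{^{-1}}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Direct Proof of Plug-and-play Solvability for Resistive DC Microgrids with Constant Power Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the plug-and-play solvability theorem of Jeeninga, De Persis and van der Schaft. The theorem concerns resistive DC grids with fixed positive source voltages, in which every load consumes constant power and has a path to a source. If a grid satisfies a block Cholesky inequality, a new microgrid satisfies one further block row of it, and the new lines stay within the conductance reserved for them, then the interconnection satisfies the inequality and its power flow equations are solvable.

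The original proof transfers this inequality twice in order to invoke an external solvability criterion. We instead multiply the physical power flow equation by the triangular matrix in the hypothesis. The hypothesis then provides the first term of a bounded nondecreasing sequence whose limit is a solution. The argument also bounds the voltages from below and allows non-strict inequalities.
\end{abstract}

\section{Introduction}
A power grid which is assembled from microgrids changes whenever one of them is plugged in. If the loads draw constant power, the enlarged grid may have no steady state. One would therefore like a certificate of solvability which can be extended to each new microgrid without being checked again on the old ones.

Jeeninga, De Persis and van der Schaft found such a certificate for resistive DC grids \cite[Thm.~15]{JDS}. They reserve conductance for future lines by means of virtual shunts, and impose an inequality on the block Cholesky factors of the resulting virtual grid. Their proof of solvability has three stages. The inequality is first shown to imply the criterion of Simpson-Porco, D\"orfler and Bullo \cite{SDB} for the virtual grid. That criterion is then transferred to the physical grid. Finally, the existence of a solution is quoted from \cite{SDB}, where it comes from a contraction argument. The supporting lemmas use weakly chained diagonal dominance, Schur complements of M-matrices and the Perron--Frobenius theorem.

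There are other ways to carry out the third stage. Liu et al.\ \cite{Liu} obtain the criterion of \cite{SDB} from Tarski's theorem, for connected grids with a common reference voltage. Related monotone iterations appear in \cite{DMS,TK,Com}, and \cite{JDS2} generalizes the criterion within a full characterization of feasibility. Substituting one of these results for \cite{SDB} leaves the first two stages in place. We are not aware of an earlier proof which avoids them.

The goal of this paper is to prove the whole theorem with neither transfer and with no quoted solvability result. Let $CDC\T$ be the block Cholesky decomposition for the virtual grid, and let $Y_{LL}$ be the load block of the physical grid. Our observation is that the matrix $G=D\inv C\inv$, which occurs in the hypothesis, satisfies
\[
G\ge 0,\qquad GY_{LL}\le I
\]
entry by entry. Consequently, the map which subtracts $G$ times the physical current mismatch from a voltage vector preserves order. The hypothesis provides a point which this map does not decrease, and a large constant voltage is a point which it does not increase. A solution lies between the two. Neither the inverse of $Y_{LL}$ nor the physical open-circuit voltages are needed.

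The tools are classical. Monotone iteration with such a nonnegative \emph{subinverse} $G$ is the method of Ortega and Rheinboldt \cite{OR}, and the choice $G=Y_{LL}\inv$ gives the map of \cite{Liu}. The signs of the triangular factors of an M-matrix are also well known \cite{FP}; we derive those we need by the usual proofs of the discrete maximum principle. Our contribution is the choice of the virtual factor as a subinverse for the physical grid. The short check that the old rows of the inequality survive an interconnection is that of \cite{JDS}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:feas} constructs a solution from a nonnegative subinverse, and Section~\ref{sec:fixed} shows that the block Cholesky decomposition supplies one. The main theorem is stated and proved in Section~\ref{sec:dynamic}. Closing remarks are in Section~\ref{sec:concl}.

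\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[v]$ for the diagonal matrix with diagonal $v$, $\one$ for a vector of ones, and $\delta_{pq}$ for the entries of the identity matrix $I$. Vectors and matrices are real and are compared entrywise. A condition which contains $[v]\inv$ is understood to require that this inverse exists.

\begin{defn}
A map $T$ is \emph{isotone} if $T(x)\le T(y)$ whenever $x\le y$ in its domain.
\end{defn}

\subsection{Graph Theory}
Graphs are finite and undirected, with positive edge weights $w_{pq}$. The Laplacian has the entry $-w_{pq}$ at each edge $\{p,q\}$, zeros elsewhere off the diagonal, and zero row sums. Its quadratic form is $\sum_{\{p,q\}}w_{pq}(x_p-x_q)^2$.

\section{Feasibility of Resistive DC Power Grids}\label{sec:feas}
A power grid is a graph whose nodes are loads ($L$) or sources ($S$), and whose weights are line conductances. Its matrix $Y$ is the Laplacian, to which we allow nonnegative diagonal terms (shunts) to be added at the loads. In particular,
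\begin{equation}\label{eq:rows}
Y_{LS}\le 0,\qquad Y_{LL}\one+Y_{LS}\one\ge 0 .
\end{equation}
The source voltages $V_S>0$ and the power demands $P_L\ge0$ are given. We put $b:=-Y_{LS}V_S\ge 0$.

\begin{defn}
The power grid is \emph{feasible} if some $V_L>0$ solves the power flow equation
\begin{equation}\label{eq:pf}
Y_{LL}V_L-b+[V_L]\inv P_L=0 .
\end{equation}
\end{defn}
Multiplying \eqref{eq:pf} by $[V_L]$ gives the form used in \cite{JDS}. The next lemma contains all the nonlinear analysis that we need.

\begin{lemma}\label{lem:exist}
Let $G$ be invertible, with $G\ge0$ and $GY_{LL}\le I$. If a vector $y>0$ satisfies
\begin{equation}\label{eq:sub}
y\le Gb-G[y]\inv P_L ,
\end{equation}
then \eqref{eq:pf} has a solution $V_L\ge y$.
\end{lemma}
\begin{proof}
For $x>0$ define
\begin{align}
T(x)&:=x-G\bigl(Y_{LL}x-b+[x]\inv P_L\bigr)\label{eq:T1}\\
&\phantom{:}=(I-GY_{LL})x+Gb-G[x]\inv P_L .\label{eq:T2}
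\end{align}
Since $I-GY_{LL}$, $G$ and $P_L$ are nonnegative, \eqref{eq:T2} shows that $T$ is isotone, and together with \eqref{eq:sub} that $T(y)\ge y$.

Let $t$ exceed all entries of $y$ and $V_S$. By \eqref{eq:rows},
\[
Y_{LL}(t\one)-b\ge -Y_{LS}(t\one-V_S)\ge0 ,
\]
so \eqref{eq:T1} gives $T(t\one)\le t\one$. Hence
\[
y\le T(y)\le T(T(y))\le\dots\le t\one .
\]
This sequence converges to some $V_L\ge y>0$, and $T(V_L)=V_L$ by continuity. As $G$ is invertible, \eqref{eq:T1} yields \eqref{eq:pf}.
\end{proof}

\section{Microgrids with a Fixed Topology}\label{sec:fixed}
\subsection{System description}
Let the nodes be partitioned into microgrids $\M_1,\dots,\M_k$, numbered in order of attachment.

\begin{assumption}\label{as:path}
Every load is joined to a source by a path.
\end{assumption}
This follows from \cite[Assumption~5]{JDS} by induction on $i$, since that assumption joins each load of $\M_i$ to a source or to a node of an earlier microgrid.

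Let $A:=Y_{LL}+E$, where the diagonal matrix $E\ge 0$ holds the \emph{virtual shunts}. The matrix $A$ is symmetric and its off-diagonal entries are nonpositive. It is also positive definite. Indeed, if a vector $x$ on the loads is extended by zero to the sources, then $x\T Ax\ge\sum_{\{p,q\}}w_{pq}(x_p-x_q)^2$, and by Assumption~\ref{as:path} this sum vanishes only for $x=0$.

\subsection{Signs in the block Cholesky decomposition}
Group the loads by microgrid. The block Cholesky decomposition (BCD) of $A$ is the factorization $A=CDC\T$ in which $D$ is block diagonal and $C$ is block lower triangular with identity blocks on its diagonal. We set
\[
G:=D\inv C\inv,\qquad\text{so that}\qquad GA=C\T .
\]

\begin{lemma}\label{lem:sign}
Under Assumption~\ref{as:path}, we have $G\ge0$ and $GY_{LL}\le GA\le I$.
\end{lemma}
\begin{proof}
Let $g\T$ be the row of $G$ belonging to a load $p$ of $\M_i$, and let $J$ be the set of loads of $\M_1,\dots,\M_i$. The matrix $G$ is block lower triangular, and $Ag$ is column $p$ of $C$. Therefore
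\begin{equation}\label{eq:green}
g_q=0\ \ (q\notin J),\qquad (Ag)_q=\delta_{pq}\ \ (q\in J).
\end{equation}
Write $g=g_+-g_-$, where $g_+,g_-\ge 0$ have disjoint supports. By \eqref{eq:green},
\[
0\le g_-\T Ag=g_-\T Ag_+-g_-\T Ag_-\le -g_-\T Ag_- ,
\]
because $g_-\T Ag_+$ involves only off-diagonal entries of $A$. Positive definiteness forces $g_-=0$. Thus $G\ge0$.

For $q\notin J$ we now have $(Ag)_q=\sum_{r\in J}A_{qr}g_r\le0$. With \eqref{eq:green}, this gives $GA\le I$. Finally, $GY_{LL}=GA-GE\le GA$.
\end{proof}

The conditions of \cite{JDS} divide by the entries of the vector $C\T A\inv b=Gb$, which is nonnegative by Lemma~\ref{lem:sign}. The only purpose of the next lemma is to show that the hierarchy of \cite{JDS} makes this division possible. Call a path \emph{descending} if the microgrid index never increases along it.

\begin{lemma}\label{lem:pos}
If every load has a descending path to a source, then $Gb>0$.
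\end{lemma}
\begin{proof}
Take $p$, $g$ and $J$ as above. By \eqref{eq:green}, $g_p=g\T Ag>0$. If $q\in J$ is adjacent to a load $r$ with $g_r>0$, then $g_q>0$, since otherwise $(Ag)_q\le A_{qr}g_r<0$, contrary to \eqref{eq:green}. A descending path from $p$ stays in $J$ until it first meets a source. The load $q$ just before that source thus has $g_q>0$ and $b_q>0$, and so $g\T b>0$.
\end{proof}

The hypothesis of Lemma~\ref{lem:pos} is the meaning which \cite{JDS} gives to its Assumption~5 in the discussion following it.\footnote{Read literally, that assumption also admits paths through later microgrids, and then $Gb$ may have a zero entry. This happens at load $2$ of the path graph $s,1,3,2$ with single source $s$ and $\M_1=\{s,1\}$, $\M_2=\{2\}$, $\M_3=\{3\}$. The conditions of \cite{JDS} are undefined in such a case. Theorem~\ref{thm:main} covers both readings whenever those conditions are defined.}

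\section{Microgrids with a Changing Topology}\label{sec:dynamic}
\subsection{The physical and the virtual interconnection}
We follow the setting of \cite[Sec.~V-B]{JDS}. An existing power grid, which may consist of any number of microgrids, has loads $L_1$ and sources $S_1$. A new microgrid has loads $L_2$ and sources $S_2$, and comes last in the numbering. For $j=1,2$, the blocks $Y_{L_jL_j}$ and $Y_{L_jS_j}$ describe the two grids before they are joined, and $E_{L_j}\ge0$ is a diagonal matrix of virtual shunts. The vectors $P_L$ and $V_S$ stack the demands $P_{L_j}\ge 0$ and the voltages $V_{S_j}>0$.

The new lines give nonpositive blocks $Y_{L_1L_2}=Y_{L_2L_1}\T$, $Y_{L_1S_2}$ and $Y_{L_2S_1}$, and the diagonal increments
\begin{align*}
\hat E_{L_1}&:=-[Y_{L_1L_2}\one+Y_{L_1S_2}\one],\\
\hat E_{L_2}&:=-[Y_{L_2L_1}\one+Y_{L_2S_1}\one].
\end{align*}
The \emph{physical interconnection} thus has
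\begin{align*}
Y_{LL}&=\begin{pmatrix}Y_{L_1L_1}+\hat E_{L_1}&Y_{L_1L_2}\\ Y_{L_2L_1}&Y_{L_2L_2}+\hat E_{L_2}\end{pmatrix},\\
b&=-\begin{pmatrix}Y_{L_1S_1}&Y_{L_1S_2}\\ Y_{L_2S_1}&Y_{L_2S_2}\end{pmatrix}V_S .
\end{align*}
The \emph{virtual interconnection} has the same $b$. Its load block $\tilde A$ is obtained from $Y_{LL}$ by replacing each $\hat E_{L_j}$ with $E_{L_j}$.

\begin{assumption}\label{as:inter}
The existing grid and the physical interconnection satisfy Assumption~\ref{as:path}, and $\hat E_{L_j}\le E_{L_j}$ for $j=1,2$.
\end{assumption}

Section~\ref{sec:fixed} then applies to the existing grid with $A:=Y_{L_1L_1}+E_{L_1}=CDC\T$ and $G:=D\inv C\inv$. It also applies to the interconnection with $\tilde A$, because $\tilde A-Y_{LL}$ is diagonal and nonnegative. Put
\[
R:=Y_{L_2L_2}+E_{L_2}-Y_{L_2L_1}A\inv Y_{L_1L_2}.
\]
Multiplying out shows that the BCD $\tilde A=\tilde C\tilde D\tilde C\T$ has
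\[
\tilde C=\begin{pmatrix}C&0\\ Y_{L_2L_1}A\inv C&I\end{pmatrix},\qquad
\tilde D=\begin{pmatrix}D&0\\0&R\end{pmatrix},
\]
and hence
\begin{equation}\label{eq:Gtilde}
\tilde G:=\tilde D\inv\tilde C\inv=
\begin{pmatrix}G&0\\ -R\inv Y_{L_2L_1}A\inv&R\inv\end{pmatrix}.
\end{equation}
The virtual open-circuit voltages before and after the connection are $V'_{L_1}:=-A\inv Y_{L_1S_1}V_{S_1}$ and $V'_L:=\tilde A\inv b$. We abbreviate
\begin{align*}
u&:=C\T V'_{L_1}=-GY_{L_1S_1}V_{S_1},\\
\tilde u&:=\tilde C\T V'_L=\tilde Gb .
\end{align*}
If, before and after the connection, every load has a descending path to a source, then $[u]\inv$ and $[\tilde u]\inv$ exist by Lemma~\ref{lem:pos}.

\subsection{Main Theorem: Plug-and-play solvability}
The following statement contains \cite[Thm.~15]{JDS}. Condition \eqref{eq:old} is Assumption~13 of that paper, while \eqref{eq:new} and \eqref{eq:all} are its inequalities (5) and (6).

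\begin{theorem}[Plug-and-play solvability]\label{thm:main}
Let Assumption~\ref{as:inter} hold. Suppose that the existing grid satisfies
\begin{equation}\label{eq:old}
D\inv C\inv[u]\inv P_{L_1}<\tfrac14u
\end{equation}
and that the new microgrid satisfies
\begin{multline}\label{eq:new}
-R\inv Y_{L_2L_1}A\inv[\tilde u_{L_1}]\inv P_{L_1}\\
+R\inv[\tilde u_{L_2}]\inv P_{L_2}<\tfrac14\tilde u_{L_2}.
\end{multline}
Then
\begin{equation}\label{eq:all}
\tilde D\inv\tilde C\inv[\tilde u]\inv P_L<\tfrac14\tilde u ,
\end{equation}
and the physical and the virtual interconnection are feasible, each with a solution $V_L\ge\frac12\tilde u$. The same is true with $\le$ in place of $<$ throughout \eqref{eq:old}--\eqref{eq:all}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sign}, $G$ and $\tilde G$ are nonnegative. So are $u$ and $\tilde u$, and these vectors are positive because the inverses in \eqref{eq:old} and \eqref{eq:new} exist. By \eqref{eq:Gtilde}, $\tilde u_{L_1}=u-GY_{L_1S_2}V_{S_2}\ge u$, and therefore
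\[
G[\tilde u_{L_1}]\inv P_{L_1}\le G[u]\inv P_{L_1}<\tfrac14u\le\tfrac14\tilde u_{L_1}.
\]
This is the first block row of \eqref{eq:all}. The second is \eqref{eq:new}.

Now take $y:=\frac12\tilde u$. By \eqref{eq:all},
\[
\tilde Gb-\tilde G[y]\inv P_L=\tilde u-2\tilde G[\tilde u]\inv P_L\ge\tfrac12\tilde u=y .
\]
Lemma~\ref{lem:sign} gives $\tilde GY_{LL}\le\tilde G\tilde A\le I$. Hence Lemma~\ref{lem:exist} applies to both interconnections, and yields for each a solution $V_L\ge y$. Strictness of the hypotheses was used only to make \eqref{eq:all} strict.
\end{proof}

Inequality \eqref{eq:all} is condition \eqref{eq:old} for the enlarged grid, with the unused shunts $E_{L_j}-\hat E_{L_j}$ as its virtual shunts. The theorem can therefore be applied again to the next microgrid.

The same two lemmas justify two assertions which \cite{JDS} makes without proof, after its Theorem~10 and its Lemma~12. In the setting of Section~\ref{sec:fixed}, suppose that \eqref{eq:pf} has a solution $y>0$ when $Y_{LL}$ is replaced by $CD$. Then \eqref{eq:sub} holds with equality, so the grid is feasible. Taking all loads as a single block gives $CD=Y_{LL}+E$, so feasibility of a virtual grid implies that of the physical one.

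\subsection{Example of the direct argument}
\begin{example}
For the two microgrids of \cite[Example~16]{JDS} we have $b=(1,1,0,2,1)\T$, $P_L=\frac1{25}(2,2,1,9,7)\T$ and
\[
Y_{LL}=\tilde A=\left(\begin{array}{rr|rrr}
2&0&-1&0&0\\ 0&3&0&-1&-1\\ \hline
-1&0&1&0&0\\ 0&-1&0&4&-1\\ 0&-1&0&-1&3
\end{array}\right).
\]
Formula \eqref{eq:Gtilde} gives
\[
\tilde G=\frac1{24}\left(\begin{array}{rr|rrr}
12&0&0&0&0\\ 0&8&0&0&0\\ \hline
24&0&48&0&0\\ 0&4&0&8&4\\ 0&5&0&4&11
\end{array}\right).
\]
In agreement with Lemma~\ref{lem:sign}, the only nonzero entries of $I-\tilde GY_{LL}$ are $\frac12$ at position $(1,3)$ and $\frac13$ at positions $(2,4)$ and $(2,5)$. Further, $\tilde u=(\frac12,\frac13,1,1,1)\T$ and
\begin{align*}
\tilde G[\tilde u]\inv P_L&=\tfrac1{600}(48,48,144,124,143)\T\\
&<\tfrac1{600}(75,50,150,150,150)\T=\tfrac14\tilde u .
\end{align*}
The iterates of \eqref{eq:T1}, with $\tilde G$ in place of $G$, therefore rise from $(\frac14,\frac16,\frac12,\frac12,\frac12)\T$ to a solution of the power flow equation.
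\end{example}

\section{Conclusion and Future Research}\label{sec:concl}
We have derived the plug-and-play theorem of \cite{JDS} from two entrywise matrix inequalities and the convergence of bounded monotone sequences. The single inequality $GY_{LL}\le I$ accounts for both the hierarchy of the microgrids and the virtual shunts.

Lemma~\ref{lem:exist} accepts other matrices $G$ and other starting points $y$, and it would be useful to know which choices give the least conservative plug-and-play conditions. Nodes which inject constant power are not covered here, since the map $T$ need not be isotone when a demand is negative.

\end{document}
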